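# Detection boundaries for rare and weak genetic effects nested in genes and pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Sun, He, Cho, Zhao and Jin (2014) found the detection boundary for rare and weak effects scattered over one SNP set. We determine how far it falls when causal SNPs cluster in a few genes, risk genes in a few pathways, and so on. We keep their Gaussian additive model and their conditions on linkage disequilibrium (LD) and sample size, applied to the total number of causal SNPs. The hierarchy is regular and of fixed depth, and the effects have equal strength and random signs. Their single boundary then splits in two. The upper curve is the exact boundary in the absence of strong LD. It is at least half of the best single-set boundary, and the factor one half is sharp. For SNPs within genes it is explicit and has infinitely many phases. The lower curve is the exact limit over all permitted LD structures, outside a countable set of rarity levels, and it can be smaller by an arbitrarily large factor. One nested Higher Criticism test attains both curves without knowing the rarity, the strength or the error variance. For independent scores, monotone combinations of gene-level Higher Criticism $p$-values cannot improve on the boundary obtained by ignoring the genes.

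*Key words:* Detection boundary, Higher Criticism, rare and weak effects, linkage disequilibrium, pathway analysis.

## 1. Introduction

Set-based tests in genome-wide association studies rest on a biological premise: causal SNPs are concentrated in a minority of genes, and these genes in a minority of pathways. The optimality theory of such tests mostly leaves the premise out. It treats one SNP set at a time and scatters the causal SNPs uniformly over it.

For $n$ individuals and $p$ SNPs, consider the additive model
$$
\mathbf Y=\beta_0+\sum_{j=1}^p\beta_j\mathbf X_j+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2I),\tag{1}
$$
and the hypothesis $H_0:\beta_1=\dots=\beta_p=0$. Wu et al. (2014) study $L^{1-\alpha}$ effects of normalized size $\sqrt{2r\log L}$ among $p=L$ SNPs, with $1/2<\alpha<1$. Under sparse LD and a large enough sample, their detection boundary is $r^*(\alpha)=\rho(1,1-\alpha)$, where
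$$
\rho(l,k)=\begin{cases}l/2-k,&k\ge l/4,\\ (\sqrt l-\sqrt k)^2,&k\le l/4.\end{cases}
$$
This is the curve of Ingster (1997) and Donoho and Jin (2004). Higher Criticism (HC) attains it, and it is the same for every LD matrix that their conditions permit. They close by proposing two strategies for pathways: pool all the SNPs, or apply HC to gene-level $p$-values.

We ask how much any method can gain from the nesting. Without strong LD, the best single-set boundary can be lowered by a factor of up to two, and no more. With the strong local LD that Wu et al. allow, the gain can be arbitrarily large. We give lower bounds for both cases and one test that attains them. We also show that the success of their second strategy depends on the gene-level statistic.

Several lines of work are related. Arias-Castro, Candès and Plan (2011), Ingster, Tsybakov and Verzelen (2010) and Hall and Jin (2010) obtain boundaries for regression and for correlated noise. Mukherjee, Pillai and Lin (2015) treat binary traits with rare variants, and Barnett, Mukherjee and Lin (2017) calibrate HC for LD. None of these boundaries uses nested supports. The closest model is that of Chan and Walther (2015), where a sparse mixture occupies a fixed number of unknown locations. There, polynomially many candidate locations leave $r^*(\alpha)$ unchanged, whereas our new phases arise because the number of risk genes also grows. Cai and Wu (2014) and Kotekal (2021) reduce general sparse mixtures of independent observations to large deviations of a likelihood ratio. Other structured problems include submatrix detection [Butucea and Ingster (2013), Goswami and Mukherjee (2026)] and support recovery under double sparsity [Liu et al. (2025)].

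Two ideas are borrowed. Our lower bound truncates the likelihood ratio on subsets of the support, as Butucea and Ingster (2013) do. Our test counts small balanced configurations, an idea from random graphs [Bollobás (1981)] that Dhawan, Mao and Wein (2023) use for planted subgraphs.

Section 2 gives the model and the lower bounds, and Section 3 the test. Section 4 compares the new boundaries with the single-set boundary. Section 5 examines the two pathway strategies, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2. Nested genetic model and detection boundaries

The SNPs are the leaves of a tree of fixed depth $d$. They form level 0, genes form level 1, and the root is at level $d$. A node at level $i$ has $L_i=\lceil L^{l_i}\rceil$ children. Under the alternative the root is active. Each active node at level $i$ activates $K_i=\lceil L^{k_i}\rceil$ of its children, uniformly at random and independently of other nodes. The active SNPs form the causal set $M$.

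We take $l_1=1$ and $k_1=1-\alpha$, so a risk gene follows the model of Wu et al. Write $\bar l_i=l_1+\dots+l_i$ and $\bar k_i=k_1+\dots+k_i$. The exponents are fixed as $L\to\infty$, and the effects are rare at every level:
$$
0<k_i<l_i,\qquad \bar k_i<\bar l_i/2,\qquad 1\le i\le d.\tag{2}
$$
There are $p=\prod L_i$ SNPs, of which $s=\prod K_i$ are causal.

Individuals are i.i.d., and $X_{kj}\sim\mathrm{Binomial}(2,q_j)$ with minor allele frequencies $q_j$ bounded away from zero. We set $\beta_j=0$ for $j\notin M$, and
$$
\beta_j\sqrt{2nq_j(1-q_j)}/\sigma=b_j\tau,\qquad \tau=\sqrt{2r\log L},\qquad j\in M,\tag{3}
$$
where $r>0$ and the $b_j$ are independent fair signs. The genotypes, causal set, signs and errors are mutually independent.

Let $\Sigma$ be the population correlation matrix of the SNPs, and let $\gamma'=\sqrt{(\log L)/n}$. The following are conditions (A1) and (A2.1) of Wu et al., with $s$ in place of $L^{1-\alpha}$.

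- **(A1)** Each row of $\Sigma$ has at most $\Delta=L^{o(1)}$ entries exceeding $\gamma$ in magnitude, the diagonal included.
- **(A2)** $(\gamma+\gamma')\,s\,(\log L)^4\to0$.

The case $\Delta=1$ is that of *no strong LD*. At the other extreme is the *block design*, in which each gene consists of blocks of $\Delta\to\infty$ identical SNPs and different blocks are independent.

Error probabilities are maximized over the unknown intercept. A test has *asymptotically full power* if the sum of its two error probabilities tends to 0. It is *asymptotically powerless* if the lower limit of this sum is at least 1.

The boundaries are described by finite patterns. A *shape* of height $i\le d$ is a finite rooted tree with its root at level $i$ and all its leaves at level 0. We identify it with its set of leaves $T$. For $J\subset T$, let $n_a(J)$ be the number of nodes at level $a-1$ on the paths from $J$ to the root. Thus $n_1(J)=|J|$, and $n_2(J)$ counts the genes that meet $J$. Put
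$$
l(J)=\sum_{a\le i}l_an_a(J),\qquad k(J)=\sum_{a\le i}k_an_a(J).
$$
A *pattern* is a shape with an integer $c_j\ge1$ and a real number $u_j\ge0$ at each leaf. Define
$$
A(J)=l(J)-\sum_{j\in J}(c_j\sqrt r+u_j)^2,\qquad
B(J)=k(J)-\sum_{j\in J}\{\alpha(c_j-1)+u_j^2\}.\tag{4}
$$
Leaf $j$ stands for a score above $(c_j\sqrt r+u_j)\sqrt{2\log L}$. Noise alone produces about $L^{A(J)}$ copies of $J$ on average. About $L^{B(J)}$ copies arise when each leaf $j$ tags $c_j$ causal SNPs and noise supplies the remaining $u_j$.

**Definition.** A pattern is a *witness* at strength $r$ if $B(J)>0$ for every nonempty $J\subset T$ and $2B(T)>A(T)$. It is *simple* if every $c_j=1$. With the other exponents fixed, let
$$
\begin{aligned}
r_+(\alpha)&=\inf\{r:\text{a simple witness of height } d\text{ exists}\},\\
r_-(\alpha)&=\inf\{r:\text{a witness of height } d\text{ exists}\}.
\end{aligned}
$$

A witness remains one if $r$ increases or $\alpha$ decreases. Hence both curves are nondecreasing in $\alpha$. In particular, $r_-(\alpha)$ equals its left limit $r_-(\alpha-)$ outside a countable set.

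**Theorem 1.** *Consider the model (1)–(3) under (A1) and (A2). All tests are asymptotically powerless if $r<r_-(\alpha-)$. If $\Delta=1$, all tests are asymptotically powerless if $r<r_+(\alpha)$. Both statements hold even when $\sigma$ and $\Sigma$ are known.*

**Proposition 1.** *The function $r_+$ is continuous. If $\bar k_d<\alpha$, then $r_-(\alpha-)=r_-(\alpha)=r_+(\alpha)$.*

When $\bar k_d<\alpha$, two causal SNPs are unlikely to be in strong LD anywhere in the tree. For $d=1$ this condition is just $\alpha>1/2$, which explains why LD does not affect the boundary of Wu et al.

## 3. A nested Higher Criticism procedure

As in Wu et al., let $R_j$ be $\sqrt{n-1}$ times the sample correlation between the trait and SNP $j$. Put $\omega=\gamma+\gamma'\log L$, and call two distinct SNPs *linked* if their sample correlation exceeds $\omega$ in magnitude. With probability tending to 1, every SNP has fewer than $\Delta$ links. If this fails, we accept $H_0$.

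We first select a *panel* of $\lfloor L/(2\Delta)\rfloor$ SNPs from each gene, no two of them linked. This is possible by a theorem of Haxell (2001): if a graph has maximum degree at most $\Delta$ and its vertices are partitioned into classes of size at least $2\Delta$, then some independent set meets every class.

Fix a node $v$ at level $i$, a shape $T$ of height $i$, and integer thresholds $t_j\in[1,\log L]$ for $j\in T$. An *embedding* is an injective, parent-preserving map $f$ of the shape into the tree that sends the root to $v$ and the leaves to panel SNPs. Let
$$
W_v=\#\{f:\ |R_{f(j)}|>t_j\text{ for all }j\in T\}.
$$
For nonempty $J\subset T$, let $N_J$ be the number of embeddings of the shape spanned by $J$ and the root. With $\bar\Phi$ the standard normal survival function, put
$$
\pi_j=2\bar\Phi(t_j),\qquad E_J=N_J\prod_{j\in J}\pi_j .
$$
The thresholds are *admissible* if $E_T\le E_J$ for all nonempty $J\subset T$. The nested HC statistic is
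$$
\mathrm{NHC}_m=\max\frac{W_v-E_T}{1+\sqrt{E_T}+\omega E_T},
$$
where the maximum is over all nodes, all shapes with at most $m$ leaves, and all admissible thresholds. For $m=1$ it is a regularized HC statistic, scanned over the nodes.

**Theorem 2.** *Consider the model (1)–(3) under (A1) and (A2). There is a sequence $m_L\to\infty$, depending only on the tree, such that the test rejecting when $\mathrm{NHC}_{m_L}>L^{1/m_L}$ has asymptotically full power if $r>r_+(\alpha)$. In the block design it has asymptotically full power if $r>r_-(\alpha)$.*

The test uses the tree and the LD bounds $(\gamma,\Delta)$, but not $\sigma$, $r$ or the $k_i$. By Theorems 1 and 2, the transition for every permitted LD structure lies between $r_-(\alpha-)$ and $r_+(\alpha)$. The upper end is the exact boundary when there is no strong LD. The lower end is the exact boundary of the block design at every continuity point of $r_-$.

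## 4. Connections to the single-set boundary

An active node at level $i$ holds about $L^{\bar k_i}$ causal SNPs among $L^{\bar l_i}$. If such a node were revealed and treated as an unstructured SNP set, its boundary would be $\rho(\bar l_i,\bar k_i)$. The best that the single-set theory offers is therefore
$$
r_{\rm set}=\min_{1\le i\le d}\rho(\bar l_i,\bar k_i).
$$

**Proposition 2.** *Under (2), at every depth, $r_{\rm set}/2\le r_+\le r_{\rm set}$.*

Now let $d=2$, with $G=\lceil L^g\rceil$ genes of which about $G^{1-\vartheta}$ are risk genes. That is, $l_2=g$ and $k_2=g(1-\vartheta)$. Define
$$
r_m=\rho\Big(1+\frac gm,\ 1-\alpha+\frac{g(1-\vartheta)}m\Big),\qquad m=1,2,\dots
$$
Here $r_1$ is the boundary for the pooled SNPs, and $r_m\to r^*(\alpha)$.

**Theorem 3.** *Let $d=2$ and assume (2). Then $r_+=\inf_m r_m$. Moreover:*

*(a) If $\vartheta\le1/2$, then $r_+=r_1$.*

*(b) If $\vartheta>1/2$ and $1-\alpha\ge(1-\vartheta)^2$, then $r_+=r^*(\alpha)$.*

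*(c) If $\vartheta>1/2$ and $1-\alpha<(1-\vartheta)^2$, then $r_+<r^*(\alpha)$. Each integer $m>g\vartheta/(1-\vartheta)$ is the unique minimizer on some interval of $\alpha$. As $g\to\infty$,*
$$
r_+\to\frac{\vartheta(\alpha-\vartheta)}{1-\vartheta}.
$$

*(d) If $\vartheta>1/2$, then as $g\to\infty$,*
$$
g\,r_-\to\frac{\alpha^2}{4(1-\sqrt\vartheta)^2}.
$$

In phase $m$ the evidence is an excess of genes that contain $m$ small $p$-values. The relevant gene statistic is thus the $m$th smallest $p$-value, as in Wilkinson (1951). For example, $g=4$, $\vartheta=0.6$ and $\alpha=0.95$ give $r_1=0.85$, $r^*\approx0.603$ and $r_+=r_9\approx0.525$.

For $\vartheta>1/2$ we have $r_1\ge\alpha-1/2+g(\vartheta-1/2)$, so $r_{\rm set}=r^*(\alpha)$ for large $g$. Letting $g\to\infty$, then $\alpha\uparrow1$, then $\vartheta\downarrow1/2$ in (c) gives $r_+/r_{\rm set}\to1/2$. The constant in Proposition 2 is therefore sharp.

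By (d), in contrast, $r_-/r_{\rm set}\to0$ as $g\to\infty$. Among many risk genes, some LD blocks happen to contain several causal SNPs of the same sign, and their effects add.

## 5. Some other pathway procedures

In this section $d=2$ and the scores are idealized: given $M$ and the signs, they are independent $N(b_j\tau1\{j\in M\},1)$ variables. We use their two-sided $p$-values. For ordered $p$-values $p_{(1)}\le\dots\le p_{(N)}$, the statistic of Wu et al. is
$$
\mathrm{HC}=\max_j\frac{j-Np_{(j)}}{\sqrt{Np_{(j)}(1-p_{(j)})}}.
$$

Pooled HC is a symmetric function of the scores. It therefore behaves as if $M$ were a uniform random set of size $s$, and its boundary is $r_1$.

The second strategy computes the exact null $p$-value of a statistic in each gene and then combines these. Call a combination *monotone* if decreasing the gene $p$-values never turns rejection into acceptance. HC is monotone. Besides HC and the minimal $p$-value, we consider the gene statistic
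$$
\mathrm{BJ}=\min_{j\le L}\ j^2\,P\{\mathrm{Binomial}(L,x)\ge j\}\big|_{x=p_{(j)}},
$$
a weighted form of the exact statistic of Berk and Jones (1979). Small values of BJ are significant.

**Theorem 4.** *Consider idealized scores with $d=2$, and assume (2).*

*(a) If the gene statistic is HC or the minimal $p$-value, every monotone combination is asymptotically powerless for $r<r_1$.*

*(b) If the gene statistic is BJ and $\vartheta\ge1/2$, then HC applied to the gene $p$-values, with critical value $\log L$, has asymptotically full power for $r>r_+$.*

For $\vartheta>1/2$ the ratio $r_1/r_+$ is unbounded in $g$. So HC, although optimal for one gene, can lose an arbitrarily large factor as a first stage. The cause is its heavy null tail, noted by Donoho and Jin (2004) and Li and Siegmund (2015).

## 6. Discussion

For a single SNP set, neither sparse LD nor the choice between HC and Berk–Jones moves the detection boundary. Both matter once the effects are nested.

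Our results are asymptotic, and we have not studied finite samples. They assume a regular tree and equal effect strengths, whereas real genes vary widely in size. Condition (A2) requires $n$ to exceed $s^2$ by a logarithmic factor. At a jump of $r_-$, we leave the block design unresolved for $r$ between $r_-(\alpha-)$ and $r_-(\alpha)$. Theorem 4 is proved only for independent scores.

## Supplement: proofs

Constants $C$ may change from line to line, and "w.h.p." means with probability tending to 1.

### S.1. Preliminaries

Let $x_j$ be the centered genotype vector scaled to unit length. By Hoeffding's inequality and a union bound, w.h.p. and uniformly in $i,j$,
$$
\langle x_i,x_j\rangle=\Sigma_{ij}+O(\gamma'),\qquad
\|\mathbf X_j-\bar{\mathbf X}_j\|=\sqrt{2nq_j(1-q_j)}\,(1+O(\gamma')).
$$
We condition on such genotypes. Let $N[j]$ consist of $j$ and the SNPs linked to it. Then $|N[j]|\le\Delta$, and (A2) gives $\omega s(\log L)^3\to0$. Moreover
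$$
y=(\mathbf Y-\bar{\mathbf Y})/\sigma=\mu+\xi,\qquad \mu=\sum_{j\in M}b_j\tau_jx_j,\qquad \tau_j=\tau(1+O(\gamma')),
$$
where $\xi$ is standard Gaussian on the space of centered vectors. Put $\bar\tau=\max_{j\le p}\tau_j$.

For $0<k<l/2$, one-variable optimization gives
$$
r>\rho(l,k)\iff(\sqrt r+u)^2-2u^2>l-2k\ \text{ for some }u\in[0,\sqrt k),\tag{5}
$$
$$
\rho(l,k)=\max_{1<\theta\le2}\Big\{\frac l\theta-\frac k{\theta-1}\Big\}\le l-2k.\tag{6}
$$

### S.2. Proof of Proposition 1

Take a simple witness for $(\alpha-\delta,r)$. Set $\tilde u_j^2=(u_j^2-\delta)_+$ and $\sqrt{\tilde r}=\sqrt r+3\sqrt\delta$, and consider the new pattern at $(\alpha,\tilde r)$. For nonempty $J$, let $J^+=\{j\in J:u_j^2>\delta\}$. The new $B(J)$ is at least the old $B(J^+)>0$ if $J^+$ is nonempty, and it equals $k(J)>0$ otherwise.

The value $B(T)$ falls by at most $\delta|T|$. The value $A(T)$ falls by at least $4\delta|T|$, because $\sqrt{\tilde r}+\tilde u_j\ge\sqrt r+u_j+2\sqrt\delta$. So the new pattern is a witness, and
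$$
\sqrt{r_+(\alpha)}\le\sqrt{r_+(\alpha-\delta)}+3\sqrt\delta.
$$
With monotonicity, this gives continuity.

If $\bar k_d<\alpha$, a leaf with $c_j\ge2$ has $B(\{j\})<0$, so every witness is simple. The condition is open in $\alpha$, and the second claim follows. ∎

### S.3. Proof of Theorem 1

Give $\beta_0$ a normal prior and let its variance tend to infinity for each $L$. Then $\bar Y$ carries no information, and it suffices to consider tests based on $y$.

Choose $\delta>0$, with $\alpha-3\delta>1/2$, such that no witness of height $d$ exists for $(\alpha-3\delta,r)$. When $\Delta=1$ there are no links, and only simple patterns arise below. In that case we need only exclude simple witnesses, which Proposition 1 allows.

*Step 1: counting.* Let $S$ be a set of $h\ge1$ SNPs, and let $C_1,\dots,C_m$ be the components of the link graph restricted to $S$. Put $c_a=|C_a|$, and let $T$ consist of the first SNP of each component. Define
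$$
\lambda(S)=l(T),\qquad \kappa(S)=k(T)-\alpha\sum_a(c_a-1).
$$
Then $|\kappa(S)|\le Ch$, and
$$
P(S\subset M)\le\prod_i(K_i/L_i)^{n_i(S)}\le C^hL^{\kappa(S)-\lambda(S)}.\tag{7}
$$
We also have
$$
\sum_{|S|=h}L^{-\lambda(S)}\le(C\Delta^2)^h.\tag{8}
$$
To see this, list $T$ in the order of the tree. Its shape is determined by the levels of the lowest common ancestors of consecutive leaves, which gives at most $d^m$ possibilities. Each is realized by at most $C^mL^{l(T)}$ sets. There are at most $2^h$ sequences $(c_a)$. Finally, at most $\Delta^{2c}$ connected sets of size $c$ contain a given SNP, as one sees by walking around a spanning tree.

*Step 2: truncation.* For $S\subset M$ define
$$
e_a=\frac1{c_a\bar\tau}\sum_{j\in C_a}b_j\tau_jx_j,\qquad U_a(w)=\frac{\langle e_a,w\rangle}{\sqrt{2\log L}}.
$$
We have $\|e_a\|\le1$ and $|\langle e_a,e_{a'}\rangle|\le\omega$ for $a\ne a'$. So the Gram matrix of the $e_a$ has norm at most $\nu=1+\omega s$. With $\zeta=(1-1/\log L)/\nu\to1$, it follows that
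$$
E\,L^{\zeta\|U(\xi)\|^2}\le(\log L)^{m/2}.\tag{9}
$$
Let $\Omega_\mu$ be the set of $y$ such that, for every nonempty $S\subset M$,
$$
\sum_a\big(U_a(y-\mu)\big)_+^2\le\kappa(S)+\delta|S|.
$$
This set depends on $M$ and the signs, and it is empty if some right side is negative. By Markov's inequality and (7)–(9), under the alternative
$$
P(y\notin\Omega_\mu)\le\sum_{h\ge1}L^{-(\delta-o(1))h}\to0 .
$$
Here and below, $o(1)$ is uniform in $S$.

Put $\ell_\mu(y)=\exp(\langle\mu,y\rangle-\|\mu\|^2/2)$, and let $\Lambda$ be the average of $\ell_\mu1_{\Omega_\mu}$ over $M$ and the signs. Then $\Lambda$ is at most the likelihood ratio, and $E_0\Lambda\to1$. It suffices to prove $E_0\Lambda^2\le1+o(1)$, since the likelihood ratio then tends to 1 in $L^1$.

*Step 3: the weight of one set.* For nonempty $I\subset\{1,\dots,m\}$, write $S_I=\bigcup_{a\in I}C_a$. Let $D(S)$ be the set of $u\in\mathbb R^m$ such that
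$$
\sum_{a\in I}(u_a)_+^2\le\kappa(S_I)+2\delta|S_I|\quad\text{for all such }I.
$$
Taking $|I|=1$ shows that $c_a\le C$ and $u_a\le C$ whenever $u\in D(S)$.

Put $V=\sum_{j\in S}b_j\tau_jx_j=\bar\tau\sum_ac_ae_a$ and $F=\{y:U(y-V)\in D(S)\}$. A change of measure gives
$$
E_0[\ell_V^21_F]=E\big[e^{\|V\|^2/2+\langle V,\xi\rangle};\ U(\xi)\in D(S)\big].
$$
Bound $\|V\|^2$ by $\nu\bar\tau^2\sum c_a^2$ and each $U_a$ by its positive part. Then multiply and divide by $L^{\zeta\sum(U_a)_+^2}$ and apply (9). This yields
$$
E_0[\ell_V^21_F]\le w(S):=L^{\Psi(S)+o(1)h},\qquad
\Psi(S)=\sup_{u\in D(S),\,u\ge0}\sum_a\{(c_a\sqrt r+u_a)^2-2u_a^2\}.
$$
The bound does not depend on the signs. We set $w(S)=0$ if $D(S)$ is empty.

Replacing $\alpha$ by $\alpha-3\delta$ adds $3\delta\sum_{j\in J}c_j$ to $B(J)$. Thus every nonnegative $u\in D(S)$ defines a pattern $(T,c,u)$ whose values $B(J)$ at $\alpha-3\delta$ are all positive. It is not a witness, so
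$$
2\kappa(S)+6\delta h-\lambda(S)+\Psi(S)\le0.
$$
Put $z(S)=P(S\subset M)\sqrt{w(S)}$. By (7) and (8), for large $L$ and all $h$,
$$
\sum_{|S|=h}z(S)^2\le L^{-5\delta h}.\tag{10}
$$

*Step 4: two causal sets.* Let $(M,b)$ and $(M',b')$ be independent copies. Let $S\subset M$ consist of the SNPs equal or linked to a SNP of $M'$, and define $S'\subset M'$ symmetrically. Both sets are empty or both are nonempty. In the second case define $V,F$ and $V',F'$ as in Step 3. We have
$$
E_0[\ell_\mu\ell_{\mu'}1_{\Omega_\mu\cap\Omega_{\mu'}}]=e^{\langle\mu,\mu'\rangle}P(\xi+\mu+\mu'\in\Omega_\mu\cap\Omega_{\mu'}).
$$
No SNP of $M'\setminus S'$ is equal or linked to a SNP of $M$, so $U_a(\mu'-V')=O(\omega s)=o(1)$. The same holds with the two copies exchanged. Because $D(S)$ has slack $2\delta$ in place of $\delta$, the event on the right implies $\xi+V+V'\in F\cap F'$ for large $L$. By the Cauchy–Schwarz inequality, the display is at most
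$$
e^{\langle\mu,\mu'\rangle-\langle V,V'\rangle}E_0[\ell_V1_F\,\ell_{V'}1_{F'}]
\le e^{\langle\mu,\mu'\rangle-\langle V,V'\rangle}\sqrt{w(S)w(S')}.
$$
This also holds for empty sets, with $V=V'=0$ and $w=1$.

Given $M$ and $M'$, the exponent is a bilinear form $b^\top Qb'$ with $\|Q\|_F\le\bar\tau^2\omega s\to0$. Since $\cosh t\le e^{t^2/2}$, replacing the signs by standard normals can only increase its exponential moment. That moment is therefore at most $\det(I-Q^\top Q)^{-1/2}=1+o(1)$. Hence
$$
E_0\Lambda^2\le(1+o(1))\Big(1+\sum z(S)z(S')\Big),
$$
where the sum is over nonempty pairs with $S'\subset\bigcup_{j\in S}N[j]$ and $S\subset\bigcup_{j\in S'}N[j]$.

A set of size $h$ has at most $\binom{\Delta h}{h'}\le(e\Delta)^{h+h'}$ partners of size $h'$. By the Cauchy–Schwarz inequality and (10), the sum is at most
$$
\sum_{h,h'\ge1}(e\Delta L^{-5\delta/2})^{h+h'}\to0.\qquad∎
$$

### S.4. Three lemmas

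**Lemma 1.** *Among the witnesses of all heights at strength $r$, choose one with the fewest leaves. Then $B(J)\ge B(T)$ and $A(J)>A(T)$ for every nonempty proper subset $J$ of $T$. The same holds within the class of simple witnesses.*

*Proof.* Write $\phi=2B-A$. Minimality gives $\phi(J)\le0<\phi(T)$. Let $J_0$ be an inclusion-maximal minimizer of $B$ among nonempty subsets, and suppose $J_0\ne T$.

Group the leaves outside $J_0$ by their lowest ancestor $w$ on a path from $J_0$ to the root. Each group $T_w$ is a pattern rooted at $w$, with its own functions $B_w$ and $\phi_w$. For nonempty $J\subset T_w$, maximality gives $B_w(J)=B(J_0\cup J)-B(J_0)>0$. Also $\sum_w\phi_w(T_w)=\phi(T)-\phi(J_0)>0$. So some $T_w$ is a smaller witness, a contradiction.

Thus $T$ minimizes $B$, and $A(T)-A(J)<2\{B(T)-B(J)\}\le0$. ∎

Put $\epsilon=\omega(\log L)^2$, which tends to 0. Call a Gaussian vector *nearly standard* if its squared means, and the entries of its covariance matrix minus the identity, are all $O(\omega)$.

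**Lemma 2.** *Let $Z$ be nearly standard and of fixed dimension. Let $I_j$ be the indicator of $Z_j>t_j$ or of $|Z_j|>t_j$, where $0\le t_j\le\log L$, and let $\pi_j$ be its mean under $N(0,1)$. Then $E\prod I_j=(1+o(1))\prod\pi_j$. If all the indicators are two-sided, then for every index set $J$,*
$$
\Big|E\prod_{j\in J}(I_j-\pi_j)\prod_{j\notin J}I_j\Big|\le C\epsilon^{|J|}\prod_j\pi_j .
$$

*Proof.* Let $Z\sim N(\mathbf m,I+\Gamma)$. Let $\varphi_w$ be given by the formula for the normal density with mean $w\mathbf m$ and covariance $I+w^2\Gamma$. It is analytic in complex $w$ for $|w|\le\epsilon^{-1/2}$, and on this disc
$$
|\varphi_w(z)|\le C\prod_j\exp\{-z_j^2/2+Cz_j^2/(\log L)^2\}.
$$
Let $\Theta(w)$ be the integral against $\varphi_w$ of the product in the statement. By Mills' ratio, $|\Theta(w)|\le C\prod\pi_j$ on the disc. For $J=\emptyset$, the Schwarz lemma gives $|\Theta(1)-\Theta(0)|\le C\sqrt\epsilon\prod\pi_j$, which is the first claim.

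The coefficient of $w^N$ in $\varphi_w$ is a linear combination of partial derivatives of $\varphi_0$ of order exactly $N$, as the Fourier transform shows. A centered two-sided indicator integrates to zero against both the normal density and its first derivative. So $\Theta$ vanishes at 0 to order at least $2|J|$, and the Schwarz lemma gives the second claim. ∎

**Lemma 3.** *Fix a shape and a positive integer $h$. Take admissible thresholds and a set $\mathcal F$ of embeddings at a node, and suppose $Z$ is nearly standard on the SNPs they use. Let $I_f=\prod_j1\{|Z_{f(j)}|>t_j\}$ and $\pi=\prod_j\pi_j$. Then*
$$
E\Big\{\sum_{f\in\mathcal F}(I_f-\pi)\Big\}^{2h}\le C\big(1+\sqrt{E_T}+\epsilon E_T\big)^{2h}.
$$

*Proof.* Expand the power over tuples $(f_1,\dots,f_{2h})$, and join two members of a tuple if they share a SNP. Suppose there are $a$ isolated members and $a'$ larger components, so that $a+2a'\le2h$. For an isolated member write
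$$
I_f-\pi=\sum_{\emptyset\ne J\subset T}\ \prod_{j\in J}\big(1\{|Z_{f(j)}|>t_j\}-\pi_j\big)\prod_{j\notin J}\pi_j.
$$
Multiply out the other factors, merging indicators at the same SNP.

Let $P_*$ denote probability for independent standard normal scores. Requiring one more event $I_f=1$ multiplies the $P_*$-probability of such events by at least $\pi$. Lemma 2 therefore bounds the contribution of the tuple by $C\epsilon^aP_*(I_{f_1}=\dots=I_{f_{2h}}=1)$.

Order each component so that every member after the first meets an earlier one. Summing over the first member gives a factor of at most $E_T$. A later member maps a nonempty set $J$ of leaves to SNPs already used, in $O(1)$ ways. It then has at most $N_T/N_J$ extensions, each multiplying the probability by at most $\prod_{j\notin J}\pi_j$. Its total factor is at most $C\max_JE_T/E_J\le C$.

Each of the finitely many component structures thus contributes at most $C(\epsilon E_T)^aE_T^{a'}$. ∎

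### S.5. Proof of Theorem 2

Let $Z_j=\langle x_j,y\rangle$, so that $R_j=Z_j\sqrt{n-1}/\|y\|$. The random signs give $E\|\mu\|^2\le s\bar\tau^2=o(n\omega)$, and $\omega\sqrt n\to\infty$. Under either hypothesis, w.h.p.,
$$
|Z_j|/(1+\omega)\le|R_j|\le|Z_j|/(1-\omega)\quad\text{for all }j.\tag{11}
$$

*The null hypothesis.* The vector $Z/(1-\omega)$ is nearly standard on the panel. For fixed $m$ there are polynomially many choices of node, shape and thresholds. By Lemma 3 with $h$ large and Markov's inequality, the probability that (11) holds and $\mathrm{NHC}_m>L^{1/m}$ is at most $C_m/L$. Once $\epsilon\le1$, the constant depends only on $m$ and the exponents $l_i$. Choose $m_L\to\infty$ so slowly that $C_{m_L}/L\to0$.

*The alternative.* Take a witness as in Lemma 1, simple for the first claim and unrestricted for the block design. Let $i$ be its height, and write $A=A(T)$ and $B=B(T)$. Condition on the active nodes at level $i$, and fix one of them, $v$. Set
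$$
t_j=\lfloor(c_j\sqrt r+u_j)\sqrt{2\log L}\rfloor.
$$
Then $E_J=L^{A(J)+o(1)}$, so the thresholds are admissible for large $L$ by Lemma 1.

Lemma 1 also gives $B\le B(\{j\})\le\bar k_i$, and hence $\omega\le1/s\le L^{-B}$. Put $\eta=B-\max(0,A/2,A-B)$, which is positive. Then
$$
1+\sqrt{E_T}+\omega E_T\le L^{B-\eta+o(1)}.\tag{12}
$$
By Hoeffding's inequality for the signs, w.h.p. the causal SNPs outside $N[j]$ contribute at most $C\omega\sqrt s\log L\le\sqrt\omega$ in magnitude to the mean of $Z_j$, for all $j$. We now count two disjoint families of embeddings.

*Copies produced by noise.* Call a SNP $j$ *clean* if $N[j]\cap M=\emptyset$. A SNP fails to be clean with probability at most $C\Delta L^{\bar k_i-\bar l_i}$, and $\bar k_i-\bar l_i<-B$ by (2). So w.h.p. all but a fraction $L^{-B}$ of the embeddings use only clean SNPs.

Given $M$ and the signs, $Z/(1+\omega)$ is nearly standard on the clean panel SNPs. By Lemma 3, (11) and (12), these embeddings contribute at least $E_T-L^{B-\eta/2}$ to $W_v$ w.h.p.

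*Copies produced by signal.* For each panel SNP $x$ and each multiplicity $c$ in the witness, fix a set $S_c(x)$ of $c$ SNPs in its gene that are identical to it. Take $\{x\}$ if $c=1$, and a subset of its block otherwise. The sets for different panel SNPs are disjoint.

Call $f$ *planted* if, for every $j\in T$, all SNPs of $S_{c_j}(f(j))$ are causal with positive sign and
$$
\langle x_{f(j)},\xi\rangle>u_j\sqrt{2\log L}+1.
$$
Let $N$ be the number of planted embeddings. Since every $K_a\to\infty$, a given subtree of bounded size rooted at $v$ is active with probability asymptotic to the product of the ratios $K_a/L_a$ over its nonroot nodes. With Lemma 2, this gives $EN=L^{B+o(1)}$. It also shows that pairs of embeddings sharing only $v$ contribute at most $(1+o(1))(EN)^2$ to $EN^2$.

For the remaining pairs, fix $f'$ and let $T_0$ be the subtree that $f$ maps into the image of $f'$. Let $J=T_0\cap T$. There are $O(1)$ choices for $f$ on $T_0$. Drop the requirements on $f$ there, and sum over its other nodes. If $J\ne\emptyset$, this multiplies the probability that $f'$ is planted by at most $L^{B-B(J)+o(1)}$. If $J=\emptyset$, the factor is at most $L^{B-\min_ak_a+o(1)}$. Both factors are $o(EN)$, so $N/EN\to1$ in probability.

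Given that $f$ is planted, any further SNP is causal with probability at most $K_1/L_1$. Hence, in expectation, only a fraction $O(\Delta L^{-\alpha})$ of the planted embeddings have an additional causal SNP in some $N[f(j)]$. All the others satisfy
$$
Z_{f(j)}\ge(c_j\sqrt r+u_j)\sqrt{2\log L}+1-o(1)>(1+\omega)t_j,
$$
and are counted in $W_v$.

Adding the two families gives $W_v-E_T\ge L^{B-o(1)}$ w.h.p. By (12), $\mathrm{NHC}_{m_L}\ge L^{\eta/2}$ w.h.p., and the test rejects. ∎

### S.6. Proofs of Proposition 2 and Theorem 3

*Proposition 2.* Since $(\sqrt r+u)^2-2u^2\le2r$, summation by parts shows that a simple pattern of height $d$ satisfies
$$
2B(T)-A(T)\le\sum_{i=1}^d\{n_i(T)-n_{i+1}(T)\}(2\bar k_i-\bar l_i+2r),\qquad n_{d+1}=0.
$$
By (6), every term is nonpositive if $r\le r_{\rm set}/2$.

Conversely, let $r>\rho(\bar l_i,\bar k_i)$ and choose $u$ from (5). Take $m$ leaves below distinct children of one node at level $i$, each with $c_j=1$ and $u_j=u$. Every $B(J)$ is positive, and $2B(T)-A(T)\to\infty$ as $m\to\infty$. ∎

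*Theorem 3.* For $d=2$, both $A$ and $B$ are additive over genes, so it suffices to consider witnesses within one gene.

In a simple witness with $m$ leaves, replace every $u_j$ by their root mean square $u$. This preserves $B(T)$ and does not increase $A(T)$. The value $B(J)=k_2+|J|(k_1-u^2)$ is affine in $|J|$ and positive at $0$ and $m$, so the pattern remains a witness. Dividing its conditions by $m$ and applying (5), we see that such a witness exists exactly when $r>r_m$. Hence $r_+=\inf_mr_m$.

Write $r_m=F(g/m)$, where $F(x)=\rho(l,k)$ with $l=1+x$ and $k=1-\alpha+(1-\vartheta)x$. With $z=\min(\sqrt{k/l},1/2)$,
$$
F'(x)=(1-z)\Big(1-\frac{1-\vartheta}z\Big).
$$
The ratio $k/l$ is a weighted average of $1-\alpha$ and $1-\vartheta$. So $F'\le0$ in case (a) and $F'\ge0$ in case (b).

In case (c), $F$ decreases strictly up to
$$
x^*=\frac{(1-\vartheta)^2-(1-\alpha)}{\vartheta(1-\vartheta)}
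$$
and then increases strictly. Its minimum is $\vartheta^2(1+x^*)=\vartheta(\alpha-\vartheta)/(1-\vartheta)$. As $\alpha$ varies, $x^*$ runs through $(0,(1-\vartheta)/\vartheta)$, and $m$ is the unique minimizer when $x^*$ is close to $g/m$. As $g\to\infty$, the nearest point $g/m$ approaches $x^*$. This proves (c).

For (d), now put $z=1-\sqrt\vartheta<1/3$, so that $1-\vartheta=2z-z^2$. Let $r=\chi/g$ with $\chi>0$ fixed. If $\sqrt\chi>\alpha/(2z)$, take one leaf with $u=z\sqrt g$ and $c=\lfloor2z(1-z)g/\alpha\rfloor$. Then $B\ge1$ and $A<0$ for large $g$, so this is a witness.

Suppose instead that $\sqrt\chi<\alpha/(2z)$ and that one-gene witnesses exist for arbitrarily large $g$. They satisfy
$$
0<g(1-2\vartheta)+\sum_j\{1-2\alpha c_j+(c_j\sqrt r+u_j)^2-2u_j^2\}.
$$
Deleting the leaves with nonpositive summands leaves a witness. Each summand is at most $2c_j^2r-(2\alpha-1)c_j$, so the remaining leaves have $c_j>(2\alpha-1)g/(2\chi)$. Since $B(T)>0$, their number is bounded.

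Along a subsequence, $\sum c_j/g\to x>0$ and $(\sum u_j^2/g)^{1/2}\to w$. Put $v=x\sqrt\chi+w$ and $B_\infty=1-\vartheta-\alpha x-w^2$. By Minkowski's inequality, the witness conditions imply
$$
B_\infty\ge0,\qquad 2B_\infty\ge1-v^2.
$$
On the other hand, $\alpha x>2z(v-w)$ gives
$$
B_\infty<2z(1-v)-(z-w)^2,
$$
so $v<1$. If $v\ge z$, then $2B_\infty<4z(1-v)\le1-v^2$. If $v<z$, then $w\le v$ gives $2B_\infty<2(1-\vartheta-v^2)<1-v^2$. Both are contradictions. ∎

### S.7. Proof of Theorem 4

We first record that, for $N\ge2$ independent uniform $p$-values and $h\ge1$,
$$
\frac1{8h^2}\le P_0(\mathrm{HC}>h)\le\frac{C\log(Nh)}{h^2}.\tag{13}
$$
The lower bound comes from the event $p_{(1)}<1/(4Nh^2)$.

For the upper bound, let $N(x)$ count the $p$-values at most $x$. Then HC is the supremum of $(N(x)-Nx)/\sqrt{Nx(1-x)}$. The process $(N(x)-Nx)/(1-x)$ is a martingale with variance $Nx/(1-x)$. Doob's inequality gives the bound $2/h^2$ on each interval over which $x/(1-x)$ doubles. The range $x<1/(Nh^2)$ contains a $p$-value with probability at most $h^{-2}$, and the standardized count is at most 1 when $x/(1-x)>N$. The rest is covered by $O(\log(Nh))$ intervals.

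*(a)* Put $\psi(\theta)=1-\theta\alpha+\theta(\theta-1)r$. Since $r<r_1$, (6) and continuity give $\theta\in(1,2)$ with
$$
g(1-\theta\vartheta)+\psi(\theta)<0.\tag{14}
$$
If $\psi(\theta)<0$, then (6) with this $\theta$ gives $r<\inf_mr_m=r_+$. The proof of Theorem 1, with orthonormal $x_j$, then shows that all tests are powerless. We may therefore assume $a_L=L^{\psi(\theta)/\theta}\ge1$.

Let $z=1-1/\theta<1/2$, and let $N_1(x)$ count the causal SNPs of a risk gene with $p$-value at most $x$. Hölder's inequality gives
$$
EN_1(x)\le K_1L^{(\theta-1)r}x^z\le2a_L(Lx)^z.
$$
Apply Markov's inequality at the points $x=2^i/(Lh^2)$, $i\ge0$, using $P(N_1>0)\le EN_1$ at $i=0$. The bounds form a convergent geometric series because $z<1/2$. Thus
$$
P\Big(\sup_{x\le1/2}\frac{N_1(x)}{\sqrt{Lx(1-x)}}>h\Big)\le Ca_Lh^{-2z}.
$$
For $x>1/2$, the centered causal count adds at most $K_1/\sqrt L\le1$ to HC. The noncausal SNPs are covered by (13). So a risk gene has $P(\mathrm{HC}>2h)\le Ca_Lh^{-2z}\log L$ for $h\ge1$. By the lower bound in (13), its gene $p$-value $\hat p$ satisfies
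$$
P(\hat p\le x)\le F(x):=\min(1,D_Lx^z),\qquad D_L=Ca_L\log L.
$$
The same bound holds for the minimal $p$-value, because $\hat p\le x\le1/4$ then implies $p_{(1)}\le2x/L$.

The law $F$ is stochastically smaller than both the uniform law and the law of $\hat p$. Mark each gene independently with probability $\eta=2K_2/G$. W.h.p. at least $K_2$ genes are marked, and the risk genes can be drawn uniformly from them. So the power of a monotone test is at most $o(1)$ plus its power against i.i.d. $p$-values with density $1+\eta(F'-1)$.

For $1<\theta'<\theta$ we have $\int|F'-1|^{\theta'}\le CD_L^{\theta'}$, and $(\sqrt{1+t}-1)^2\le|t|^{\theta'}$ for $t\ge-1$. The squared Hellinger distance from the null is therefore at most $CG(\eta D_L)^{\theta'}$. By (14), this tends to 0 for $\theta'$ close to $\theta$.

*(b)* By (13), the type I error tends to 0. Under the null, the $j$th term of BJ is $j^2$ times a uniform variable. A union bound shows that the gene $p$-value is at most $2\,\mathrm{BJ}$.

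Take a simple one-gene witness with $m$ leaves and a common value $u$, as in S.6. Put $A_1=1-(\sqrt r+u)^2$ and $B_1=1-\alpha-u^2$. Then $A=g+mA_1$ and $B=g(1-\vartheta)+mB_1$. Since $\vartheta\ge1/2$, the inequality $2B>A$ implies $2B_1>A_1$.

Let $x_0=2\bar\Phi((\sqrt r+u)\sqrt{2\log L})$. Then $Lx_0=L^{A_1+o(1)}$, and a causal SNP has $p$-value at most $x_0$ with probability $L^{-u^2+o(1)}$.

Suppose $B_1>0$. By Chebyshev's inequality, the number of $p$-values below $x_0$ in a given risk gene exceeds $Lx_0$ by $L^{B_1-o(1)}$ w.h.p. Bernstein's inequality then gives $\mathrm{BJ}\le\exp(-L^c)$ for some $c>0$. This one gene makes the second-stage HC exceed $\log L$.

Suppose $B_1\le0$, so that $A_1<B_1$. A risk gene has at least $m$ causal $p$-values below $x_0$ with probability $L^{mB_1+o(1)}$. Its gene $p$-value is then at most $x=2m^2(Lx_0)^m=L^{mA_1+o(1)}$. W.h.p. this happens for $L^{B-o(1)}$ risk genes, and at least $(G-K_2)x-\sqrt{Gx}\log L$ other genes have $p$-values at most $x$. The term $K_2x$ is polynomially smaller than $L^B$, and $Gx=L^{A+o(1)}$. So the second-stage HC is at least $L^{B-A/2-o(1)}>\log L$. ∎
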